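# THE MULTIPOINT ITERATION FOR VARIATIONAL INCLUSIONS WITH A LIPSCHITZ DERIVATIVE: A RADIAL CENTER-HÖLDER CRITERION FOR HIGH ORDER CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the iteration
$$0\in f(x_k)+\sum_{i=1}^M a_i\nabla f(x_k+\beta_i(x_{k+1}-x_k))(x_{k+1}-x_k)+F(x_{k+1})$$
in Banach spaces, where $\nabla f$ is Lipschitz near a solution, $F$ has closed graph and $(f+F)^{-1}$ is pseudo-Lipschitz. Let $p\ge2$ be an integer and $0<\alpha\le1$. The iteration has local order $p+\alpha$ for all such $F$ and all quadrature rules $(a_i,\beta_i)$ on $[0,1]$ exact in degree $p-1$ if and only if $f$ satisfies a center-Hölder condition along the rays from the solution. This condition requires no second derivative. For instance, a $C^m$ map ($m\ge1$) which is piecewise $C^{2m+2}$ admits the order $2m+2$, and in general no higher order. When $\nabla^pf$ is center-Hölder, we also find the best error constant.

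## 1. Introduction

Cabuzel and Pietrus [5, 6] proposed a multipoint iteration for the inclusion
$$0\in f(x)+F(x),\tag{1}$$
in which $f$ is a differentiable map between Banach spaces $X$ and $Y$, and $F:X\rightrightarrows Y$ has closed graph. Equations, systems of inequalities and variational inequalities all have this form. The iteration is
$$0\in f(x_k)+\sum_{i=1}^M a_i\nabla f(x_k+\beta_i(x_{k+1}-x_k))(x_{k+1}-x_k)+F(x_{k+1}),\tag{2}$$
with $\sum a_i=1$ and $\sum a_i\beta_i=1/2$.

We first review what is known when $(f+F)^{-1}$ is pseudo-Lipschitz with modulus $L$ around $(0,x^*)$, where $x^*$ solves (1). Dontchev [8] showed that Newton's method converges quadratically if $\nabla f$ is Lipschitz. The method (2) is cubic if $\nabla^2f$ is Lipschitz [6]. If $\nabla^2f$ is only $\alpha$-center-Hölder at $x^*$ with constant $K$, then Theorem 3.1 of [5] gives a sequence with $\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^{2+\alpha}$ whenever
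$$c>\frac{LK}{(1+\alpha)(2+\alpha)}\Big(1+(2+\alpha)\sum_{i=1}^M|a_i|\,|1-\beta_i|^{1+\alpha}\Big).\tag{3}$$
Argyros and Hilout [1] allowed more general moduli of continuity for $\nabla^2f$ and improved the ratio. For Hölder $\nabla^2f$, the order $2+\alpha$ was also obtained by Jean-Alexis and Pietrus [12] for a Hummel–Seebeck method, and by Roubal and Valdman [15] for a Josephy–Halley method. For smooth scalar equations, higher orders from one function value and several derivative values are classical; see Brent [4] and Graça and Lima [11].

All these results of order above two require a second derivative. Our purpose is to determine which condition the method (2) really needs. Among maps with Lipschitz derivative, we obtain the following.

- A *radial* center-Hölder condition is necessary and sufficient for (2) to have order $p+\alpha$ for all $F$ as above and all rules on $[0,1]$ exact in degree $p-1$. For $p=2$, which is the case treated in [5], the trapezoidal rule alone forces this condition, and so does the midpoint rule (Theorem 3.1).
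- The condition covers large classes of maps with no second derivative at $x^*$. For example, two nodes give order four for every $C^1$ map which is piecewise $C^4$. In finite dimensions, every semialgebraic map with Lipschitz derivative gives an order above two (Theorem 3.2).
- Under the hypotheses of [5], and under their analogues for $\nabla^pf$, we replace (3) by the best possible bound. For $p=2$ and the best nodes, this bound is asymptotic to $LK/((2+\alpha)^2M)$, whereas (3) stays away from zero (Theorem 3.3).

Several ideas are borrowed. The radial condition is a higher order relative of semismoothness [14]. The piecewise smooth result is a higher order counterpart of the theorem of Kojima and Shindo [13] on Newton's method, and the semialgebraic argument is that of Bolte, Daniilidis and Lewis [2], applied to $\nabla f$. We also use Peano kernels [3] and Campanato's comparison of polynomials on successive scales [7].

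Section 2 contains the definitions, the assumptions and three lemmas. The theorems are stated and proved in Section 3.

## 2. Notations, definitions and preliminary results

The following conventions are in force.

- $X\ne\{0\}$ and $Y$ are real Banach spaces, and $B_r(x)$ denotes a closed ball.
- $p\ge2$ is an integer, $\alpha\in(0,1]$, and $s=p+\alpha$.
- A *rule* is a finite family of real weights $a_i$ and real nodes $\beta_i$ with $\sum a_i=1$. We put $\tau_i=1-\beta_i$.
- A rule is *$p$-exact* if $\sum a_i\varphi(\beta_i)=\int_0^1\varphi$ for all polynomials $\varphi$ of degree at most $p-1$. The same identity then holds with $\tau_i$ in place of $\beta_i$, and conversely.
- For a unit vector $u$, we write $g_u(r)=\nabla f(x^*+ru)u$.
- The letter $C$ and the symbol $O$ refer to constants independent of the direction $u$ and the radius $r$.

The rules of [5] are the 2-exact ones. The Gauss rule with $M$ nodes is $2M$-exact and has its nodes in $(0,1)$.

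**Definition 2.1.** Let $G:X\rightrightarrows Y$ with $0\in G(x^*)$. The map $G^{-1}$ is *pseudo-Lipschitz* around $(0,x^*)$ with modulus $L>0$ if there are $a,b>0$ such that
$$\operatorname{dist}(x,G^{-1}(w'))\le L\|w-w'\|\quad\text{for all }w,w'\in B_b(0),\ x\in G^{-1}(w)\cap B_a(x^*).$$

**Definition 2.2.** The iteration (2) *has order $s$ with constant $c$* if there is $\delta>0$ such that every $x_0\in B_\delta(x^*)$ starts a sequence satisfying (2) and
$$\|x_{k+1}-x^*\|\le c\|x_k-x^*\|^s\qquad(k\ge0).\tag{4}$$
It *has order $s$* if this holds for some $c$.

**Definition 2.3.** The derivative $\nabla^pf$ is *$\alpha$-center-Hölder* at $x^*$ with constant $K$ if it exists near $x^*$ and satisfies there
$$\|\nabla^pf(x)-\nabla^pf(x^*)\|\le K\|x-x^*\|^\alpha.$$

**Definition 2.4.** The map $f$ satisfies the *radial condition* $(\mathcal R_{p,\alpha})$ if there are $C,\rho_1>0$ such that, for each unit vector $u$, some polynomial $P_u:\mathbb R\to Y$ of degree at most $p-1$ satisfies
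$$\|g_u(r)-P_u(r)\|\le C|r|^{s-1}\qquad(0\le r\le\rho_1).\tag{5}$$
The *two-sided* radial condition asks for (5) on $[-\rho_1,\rho_1]$.

No regularity of $P_u$ as a function of $u$ is required. By Taylor's formula, a center-Hölder $\nabla^pf$ gives the two-sided condition.

Our assumptions are the following.

$(\mathcal H0)$ $\nabla f$ exists and is $K_1$-Lipschitz on a ball $B_\rho(x^*)$.

$(\mathcal H2)$ The graph of $F$ is closed.

$(\mathcal H3)$ $x^*$ solves (1), and $(f+F)^{-1}$ is pseudo-Lipschitz around $(0,x^*)$ with modulus $L$.

The last two are those of [5], and we call $F$ *admissible* when they hold. If $\nabla^pf$ is center-Hölder, it is locally bounded, so $(\mathcal H0)$ holds by the mean value inequality.

Given a rule, we set
$$\Lambda_x(y)=f(x)+\sum_i a_i\nabla f(x+\beta_i(y-x))(y-x),\qquad h_x=\Lambda_x-f,\qquad D(x)=h_x(x^*).$$
Thus (2) reads $0\in(f+h_{x_k}+F)(x_{k+1})$. The defect $D$ is a quadrature error along a ray:
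$$D(x^*+ru)=r\Big(\int_0^1g_u(\tau r)\,d\tau-\sum_ia_ig_u(\tau_ir)\Big).\tag{6}$$

The first lemma is a form of the Lyusternik–Graves theorem; compare [9].

**Lemma 2.1.** *Assume $(\mathcal H0)$, let $F$ be admissible and let $L'>L$. There are $\mu,r_0>0$ with the following property. If $0<r\le r_0$, if $h:B_r(x^*)\to Y$ is $\mu$-Lipschitz and if $L'\|h(x^*)\|\le r$, then some $y$ satisfies*
$$0\in f(y)+h(y)+F(y),\qquad\|y-x^*\|\le L'\|h(x^*)\|.$$

*Proof.* Take $L<L_1<L'$, $\mu=1/L_1-1/L'$ and $r_0=\min\{a,\rho,L_1b\}$. Then $\|h\|\le r/L_1\le b$ on $B_r(x^*)$.

Start from $y_0=x^*$ and $w_0=0$. Given $y_n\in(f+F)^{-1}(w_n)\cap B_r(x^*)$, put $w_{n+1}=-h(y_n)$. By $(\mathcal H3)$ there is $y_{n+1}\in(f+F)^{-1}(w_{n+1})$ with $\|y_{n+1}-y_n\|\le L_1\|w_{n+1}-w_n\|$. Inductively,
$$\|y_{n+1}-y_n\|\le L_1(L_1\mu)^n\|h(x^*)\|.$$
These bounds add up to $L'\|h(x^*)\|\le r$. Hence the sequence remains in $B_r(x^*)$ and converges to a point $y$ satisfying the required estimate. Since $-h(y_n)-f(y_{n+1})\in F(y_{n+1})$, the inclusion follows from $(\mathcal H2)$. ∎

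**Lemma 2.2.** *Assume $(\mathcal H0)$ and fix a rule. There is $C_0$ such that, for all small $r$ and all $x\in B_r(x^*)$, the map $h_x$ is $C_0r$-Lipschitz on $B_r(x^*)$.*

*Proof.* Let $T=\nabla f(x^*)$ and $A(y)=\sum a_i[\nabla f(x+\beta_i(y-x))-T]$. Then
$$h_x(y)=f(x)-Tx+A(y)(y-x)-(f(y)-Ty).$$
On $B_r(x^*)$ we have $\|A(y)\|\le Cr$ and $\|y-x\|\le2r$. Moreover $A$ is $C$-Lipschitz and $f-T$ is $K_1r$-Lipschitz there. The claim follows. ∎

**Lemma 2.3.** *Let closed sets $I_1,\dots,I_N$ cover $[0,r]$, and let $I_{j_1}$ contain positive numbers arbitrarily close to $0$. There are points $0=t_0<\dots<t_n=r$, with $n\le N$, and indices $j_2,\dots,j_n$ such that $t_{l-1},t_l\in I_{j_l}$ for $1\le l\le n$.*

*Proof.* Given $j_l$, put $t_l=\max(I_{j_l}\cap[0,r])$. If $t_l<r$, choose $j_{l+1}$ so that $I_{j_{l+1}}$ contains a sequence decreasing strictly to $t_l$. This set contains $t_l$, and no index can occur twice. ∎

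## 3. Description and convergence analysis

The argument has two parts.

- We show that the order and the constant of (2) are governed by the defect $D$.
- We then use (6) to pass from the behavior of $f$ along rays to the size of $D$, and back.

Here is the main result.

**Theorem 3.1.** *Under $(\mathcal H0)$, the following are equivalent:*

(a) *$f$ satisfies $(\mathcal R_{p,\alpha})$.*

(b) *For every $p$-exact rule with nodes in $[0,1]$ and every admissible $F$, the iteration (2) has order $p+\alpha$.*

*For $p=2$, they are also equivalent to each of the following:*

(c) *With the trapezoidal rule, (2) has order $2+\alpha$ for every admissible $F$.*

(d) *With the midpoint rule, (2) has order $2+\alpha$ for every admissible $F$.*

*If some admissible $F_0$ is single-valued and Lipschitz near $x^*$, for instance if $F_0=\{0\}$ is admissible, it suffices to test (b), (c) or (d) on $F_0$. If arbitrary real nodes are allowed in (b), then (b) is equivalent to the two-sided radial condition.*

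The next theorem supplies maps to which this applies, although $\nabla^2f(x^*)$ need not exist.

**Theorem 3.2.** (i) *Let $m\ge1$ and $2\le p\le2m+1$. Suppose that, near $x^*$, the map $f$ is of class $C^m$ and $f(x)\in\{f_1(x),\dots,f_N(x)\}$, where each $\nabla^pf_j$ is $\alpha$-center-Hölder at $x^*$. Then $(\mathcal H0)$ and $(\mathcal R_{p,\alpha})$ hold. In particular, if the $f_j$ are $C^{2m+2}$ and $F$ is admissible, the Gauss rule with $m+1$ nodes gives order $2m+2$.*

(ii) *For each $m\ge1$ there is a $C^m$ map $f:\mathbb R^2\to\mathbb R^2$ with two polynomial pieces such that $F=\{0\}$ is admissible and no rule gives an order above $2m+2$.*

(iii) *If $X$ and $Y$ are finite-dimensional and $f$ is semialgebraic and satisfies $(\mathcal H0)$, then $(\mathcal R_{2,\alpha})$ holds for some $\alpha>0$.*

To describe the best constant, let $\chi_\tau=\mathbf 1_{(0,\tau)}$ for $\tau\ge0$ and $\chi_\tau=-\mathbf 1_{(\tau,0)}$ for $\tau<0$. Define
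$$\kappa(t)=\frac{(1-t)^{p-1}}{(p-1)!}\chi_1(t)-\sum_ia_i\frac{(\tau_i-t)^{p-2}}{(p-2)!}\chi_{\tau_i}(t),\qquad\Gamma=\int_{\mathbb R}|\kappa(t)|\,|t|^\alpha\,dt.\tag{7}$$

**Theorem 3.3.** *Fix $K,L>0$ and a $p$-exact rule with arbitrary real nodes.*

(i) *If $\nabla^pf$ is $\alpha$-center-Hölder at $x^*$ with constant $K$, and $F$ is admissible with modulus $L$, then (2) has order $p+\alpha$ with every constant $c>LK\Gamma$.*

(ii) *For each $c<LK\Gamma$, this conclusion fails for some scalar equation satisfying the same hypotheses.*

(iii) *Let $p=2$. Then $LK\Gamma$ is at most the bound in (3), and is strictly smaller if the nodes lie in $[0,1]$. The infimum $\Gamma_M$ of $\Gamma$ over all 2-exact rules with $M$ nodes satisfies*
$$\lim_{M\to\infty}M\,\Gamma_M=\frac1{(2+\alpha)^2}.$$

The proofs rest on the following criterion, which is valid for each rule separately.

**Proposition 3.1.** *Assume $(\mathcal H0)$, fix a rule, and put*
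$$\Theta_s=\limsup_{x\to x^*}\frac{\|D(x)\|}{\|x-x^*\|^s}.$$

(i) *If $\Theta_s<\infty$ and $F$ is admissible, then (2) has order $s$ with every constant $c>L\Theta_s$. If, in addition, $x^*$ is an isolated solution, then (4) holds for every sequence which satisfies (2) and stays close enough to $x^*$.*

(ii) *If (2) has order $s$ with constant $c$ for an admissible $F$ which is single-valued and $\ell$-Lipschitz near $x^*$, then $\Theta_s\le(\|\nabla f(x^*)\|+\ell)c$.*

(iii) *If (2) has order $s$ for every admissible $F$, then $\Theta_s<\infty$.*

*Proof of Proposition 3.1.* (i) Choose $L'>L$ and $\Theta'>\Theta_s$ with $L'\Theta'\le c$, and take $\mu,r_0$ from Lemma 2.1. Let $\delta\le r_0$ be so small that Lemma 2.2 applies, $C_0\delta\le\mu$, $c\delta^{s-1}\le1/2$, and $\|D(x)\|\le\Theta'\|x-x^*\|^s$ on $B_\delta(x^*)$.

If $x_k=x^*$, take $x_{k+1}=x^*$. If $0<r=\|x_k-x^*\|\le\delta$, apply Lemma 2.1 to $h_{x_k}$. It gives a solution of (2) with
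$$\|x_{k+1}-x^*\|\le L'\|D(x_k)\|\le cr^s\le r/2.\tag{8}$$
Induction produces the sequence.

Now let $x^*$ be isolated, and let $x_k,x_{k+1}\in B_\delta(x^*)$ satisfy (2). We have $-h_{x_k}(x_{k+1})\in(f+F)(x_{k+1})$. For small $\delta$, assumption $(\mathcal H3)$ and Lemma 2.2 therefore give
$$\|x_{k+1}-x^*\|=\operatorname{dist}(x_{k+1},(f+F)^{-1}(0))\le L\|D(x_k)\|+LC_0\delta\|x_{k+1}-x^*\|.$$
This implies (4) once $1-LC_0\delta\ge L/L'$.

(ii) Let $r=\|x-x^*\|$ be small, and let $y$ be a successor of $x$ with $\|y-x^*\|\le cr^s\le r$. Then
$$D(x)=\Lambda_x(x^*)-\Lambda_x(y)+F(x^*)-F(y).$$
By Lemma 2.2, $\Lambda_x$ is Lipschitz on $B_r(x^*)$ with constant $\|\nabla f(x^*)\|+O(r)$. The estimate follows.

(iii) Fix a nonzero $\xi\in X^*$. For $\lambda\in Y^*$ put
$$F_\lambda(x)=\{w\in Y:\lambda(w+f(x))=\xi(x-x^*)\}\qquad(x\in B_\rho(x^*)),$$
and $F_\lambda(x)=\emptyset$ elsewhere. This map has closed graph, and
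$$(f+F_\lambda)^{-1}(w)=\{x\in B_\rho(x^*):\xi(x-x^*)=\lambda(w)\}.$$
Hence $F_\lambda$ is admissible. For small $r=\|x-x^*\|$, the hypothesis gives $y$ with $\|y-x^*\|\le c_\lambda r^s$ and $-\lambda(h_x(y))=\xi(y-x^*)$. By Lemma 2.2,
$$|\lambda(D(x))|\le(\|\xi\|+C_0r\|\lambda\|)\,c_\lambda r^s.$$
Since $D$ is bounded on a ball $B$ about $x^*$ which does not depend on $\lambda$, the set $\{D(x)/\|x-x^*\|^s:x\in B,\ x\ne x^*\}$ is weakly bounded. It is bounded by the uniform boundedness principle. ∎

*Proof of Theorem 3.1.* **(a) implies (b).** A $p$-exact rule integrates $\tau\mapsto P_u(\tau r)$ exactly. Hence (5) and (6) give, for small $r$,
$$\|D(x^*+ru)\|\le C\Big(\frac1s+\sum_i|a_i|\,|\tau_i|^{s-1}\Big)r^s,$$
and Proposition 3.1(i) applies. Under the two-sided condition, the same estimate holds for arbitrary real nodes. For $p=2$, statements (c) and (d) are special cases of (b).

For the converses, we use Proposition 3.1(iii), or Proposition 3.1(ii) if only $F_0$ is tested. When all $|\tau_i|\le1$, the defect is defined and bounded on $B_\rho(x^*)$. So each tested rule of this kind satisfies
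$$\|D(x^*+ru)\|\le Cr^s\qquad(\|u\|=1,\ 0<r\le\rho),\tag{9}$$
with $C$ depending on the rule.

**(b) implies (a).** Fix distinct points $t_1,\dots,t_p\in[0,1]$ with Lagrange basis $\ell_1,\dots,\ell_p$, and set
$$P_{u,r}(t)=\sum_j\ell_j(t/r)\,g_u(t_jr).$$
For each $\tau\in[0,1]$, both functionals
$$Q\varphi=\sum_j\varphi(t_j)\int_0^1\ell_j,\qquad Q_\tau\varphi=Q\varphi+\varphi(\tau)-\sum_j\ell_j(\tau)\varphi(t_j)$$
have the form $\sum a_i\varphi(\tau_i)$ for a $p$-exact rule with nodes in $[0,1]$. Subtracting their defects and using (6) and (9), we find
$$N(\tau):=\sup_{\|u\|=1,\ 0<r\le\rho}r^{1-s}\|g_u(\tau r)-P_{u,r}(\tau r)\|<\infty.$$
The function $N$ is a supremum of continuous functions, so it is lower semicontinuous. By Baire's theorem, $N\le N_0$ on some interval $[\tau',\tau'']$ with $0<\tau'<\tau''\le1$.

Choose $\theta\in(\tau'/\tau'',1)$ and put $r_n=\theta^n\rho$. On $[\tau'r_n,\theta\tau''r_n]$, both $P_{u,r_n}$ and $P_{u,r_{n+1}}$ are within $N_0r_n^{s-1}$ of $g_u$. Rescale by $r_n$ and interpolate at $p$ fixed points of $[\tau',\theta\tau'']$. This shows that the coefficient of $t^l$ in $P_{u,r_n}-P_{u,r_{n+1}}$ has norm at most $Cr_n^{s-1-l}$.

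For $l\le p-1$ we have $s-1-l\ge\alpha$, so these bounds form convergent geometric series. Thus $P_{u,r_n}$ tends to a polynomial $P_u$ of degree at most $p-1$, and the coefficient of $t^l$ in $P_{u,r_n}-P_u$ is $O(r_n^{s-1-l})$. Consequently,
$$\|g_u(t)-P_u(t)\|\le Cr_n^{s-1}\le C(t/\tau')^{s-1}\qquad(\tau'r_n\le t\le\tau''r_n).$$
These intervals cover $(0,\tau''\rho]$, and the case $t=0$ follows by continuity. This proves (a).

If all real nodes are allowed, the same subtraction gives $N(-1)<\infty$. Moreover,
$$P_{u,r}(-r)-P_u(-r)=\sum_j\ell_j(-1)\,(g_u-P_u)(t_jr)=O(r^{s-1}).$$
So (5) also holds for negative arguments.

**(c) implies (a).** Let $p=2$, and put
$$\psi(r)=\int_0^r(g_u(t)-g_u(0))\,dt,\qquad\phi(r)=\frac{\psi(r)}{r^2},\qquad v(r)=r\phi'(r)=\frac{\psi'(r)}r-2\phi(r).$$
The function $v$ is continuous on $(0,\rho]$, and $\|v\|\le2K_1$ by $(\mathcal H0)$. It suffices to prove
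$$v(r)=O(r^\alpha).\tag{10}$$
Indeed, integration of $\phi'$ then gives $\phi(r)=q_u+O(r^\alpha)$ for some $q_u\in Y$. Therefore
$$g_u(r)=g_u(0)+r(v(r)+2\phi(r))=g_u(0)+2q_ur+O(r^{1+\alpha}).$$
For the trapezoidal rule, $D(x^*+ru)=\psi(r)-r\psi'(r)/2=-r^2v(r)/2$. Hence (9) gives (10).

**(d) implies (a).** For the midpoint rule and $r\le\rho/2$,
$$D(x^*+2ru)=\psi(2r)-2r\psi'(r)=2r^2\big(2\phi(2r)-2\phi(r)-v(r)\big).$$
Thus (9) becomes
$$v(r)=2\int_1^2v(rt)\,\frac{dt}t+O(r^\alpha).\tag{11}$$
Introduce the bounded function
$$W(r)=\int_1^2(2-t)\,v(rt)\,\frac{dt}t=\int_r^{2r}\Big(\frac2t-\frac1r\Big)v(t)\,dt.$$
Differentiating the second expression, we get
$$(rW(r))'=2\int_1^2v(rt)\,\frac{dt}t-v(r)=O(r^\alpha).$$
As $rW(r)\to0$ when $r\to0$, it follows that $W(r)=O(r^\alpha)$. Subtracting $3W(r)$ from the right side of (11) gives
$$v(r)=\int_1^2(3t-4)\,v(rt)\,\frac{dt}t+O(r^\alpha).$$
Now
$$\int_1^2|3t-4|\,t^{\alpha-1}\,dt\le\int_1^2|3t-4|\,dt=\frac56.$$
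Since $\|v\|\le2K_1$ on $[\rho/2,\rho]$, the finite number $S_\varepsilon=\sup_{\varepsilon\le r\le\rho}r^{-\alpha}\|v(r)\|$ satisfies $S_\varepsilon\le\frac56S_\varepsilon+C$, with $C$ independent of $\varepsilon$ and $u$. Hence $S_\varepsilon\le6C$, and (10) follows. ∎

*Proof of Theorem 3.2.* (i) If $m\ge p$, we replace $m$ by $p-1$, which preserves the inequality $p\le2m+1$. So we may assume that $m<p$, and then every $f_j$ is $C^m$.

We use the essentially active pieces, as in [16]. In a small open ball about $x^*$, let $E_j$ be the closure of the interior of $\{f=f_j\}$. The finitely many closed sets $\{f=f_j\}$ cover the ball, so their interiors have dense union. Hence the $E_j$ cover the ball. By continuity, $f$ and $f_j$ have the same derivatives of orders $0,\dots,m$ on $E_j$.

Choose $\rho$ so small that $B_\rho(x^*)$ misses every $E_j$ not containing $x^*$, and discard those indices. We may also assume that all $\nabla f_j$ are $K_1$-Lipschitz on this ball. Lemma 2.3 divides any segment of the ball into subsegments whose two endpoints lie in a common $E_j$. Adding the Lipschitz estimates on these subsegments proves $(\mathcal H0)$.

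Fix a unit vector $u$. Put $I_j=\{t\in[0,\rho]:x^*+tu\in E_j\}$ and $\varphi_j(t)=f_j(x^*+tu)$. Let $T_j$ be the Taylor polynomial of degree $p$ of $\varphi_j$ at $0$. With a common center-Hölder constant $K$,
$$\|\varphi_j^{(l)}(t)-T_j^{(l)}(t)\|\le Kt^{s-l}\qquad(0\le l\le p).\tag{12}$$
We claim that
$$\|T_i'(r)-T_j'(r)\|\le Cr^{s-1}\quad\text{whenever }I_i\cap I_j\cap(0,r]\ne\emptyset.\tag{13}$$

Let $t$ belong to this intersection and put $S=T_i-T_j$. The functions $\varphi_i$ and $\varphi_j$ agree to order $m$ both at $0$ and at $t$. By (12),
$$S^{(l)}(0)=0,\qquad\|t^lS^{(l)}(t)\|\le2Kt^s\qquad(0\le l\le m).$$
The polynomial $\tau\mapsto S(t\tau)$ has degree at most $2m+1$, so Hermite interpolation recovers it from these data. Its coefficients are therefore $O(t^s)$. For $k\le p$, the $k$th coefficient of $S$ thus has norm at most $Ct^{s-k}\le Cr^{s-k}$. This proves (13).

Choose $j_1$, depending only on $u$, such that $I_{j_1}$ contains positive numbers arbitrarily close to $0$. Put $P_u=T_{j_1}'$. For $0<r\le\rho$, take the indices $j_1,\dots,j_n$ of Lemma 2.3. Then $g_u(r)=\varphi_{j_n}'(r)$, and (13) applies to each pair of consecutive indices. Hence
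$$\|g_u(r)-P_u(r)\|\le(K+(N-1)C)\,r^{s-1},$$
which is $(\mathcal R_{p,\alpha})$. The last assertion follows from Theorem 3.1 with $p=2m+1$ and $\alpha=1$.

(ii) Write $z_+=\max\{z,0\}$ and take
$$f(\xi,\eta)=\big(\xi+(\eta-\xi^2)_+^{m+1},\ \eta\big),\qquad x^*=0.$$
Since $\nabla f(0)$ is the identity, $F=\{0\}$ is admissible. For any rule, direct substitution gives $D(t,zt^2)=t^{2m+2}(E(z),0)$, where
$$E(z)=(z-1)_+^{m+1}-(m+1)\sum_ia_i\big(\tau_i(z-\tau_i)\big)_+^m(z-2\tau_i).$$
The terms with $\tau_i\ne1$ are polynomial near $z=1$. The remaining terms, including the first one, add up to zero for $z<1$. For $z>1$ they add up to a polynomial whose value at $z=2$ is $1$. Thus $E$ is not analytic at $1$, and so $E(z)\ne0$ for some $z$.

Letting $t\to0$ with this $z$, we get $\Theta_s=\infty$ for every $s>2m+2$. Proposition 3.1(ii) excludes these orders.

(iii) The condition is unchanged under equivalent norms, so we use Euclidean ones. The map $q(r,u)=(g_u(r)-g_u(0))/r$ is semialgebraic and bounded, and it is $2K_1$-Lipschitz in $u$ on the unit sphere. By the monotonicity theorem [10], it has a limit $q(0,u)$ as $r\downarrow0$. The convergence is uniform, by equicontinuity and compactness.

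The function $r\mapsto\sup_u\|q(r,u)-q(0,u)\|$ is therefore semialgebraic and tends to $0$. Such a function is $O(r^\alpha)$ for some $\alpha\in(0,1]$; see [10]. Take $P_u(r)=g_u(0)+rq(0,u)$. ∎

*Proof of Theorem 3.3.* (i) Let $r=\|x-x^*\|$ be small. Let $\psi(t)$ be the difference between $f(x^*+t(x-x^*))$ and its Taylor polynomial of degree $p$ at $t=0$. Exactness of the rule and the center-Hölder condition give
$$D(x)=\psi(1)-\sum_ia_i\psi'(\tau_i),\qquad\|\psi^{(p)}(t)\|\le K|t|^\alpha r^s.$$
For $\lambda\in Y^*$, the function $\lambda\circ\psi^{(p-1)}$ is Lipschitz. So Taylor's formula with integral remainder applies to $\lambda\circ\psi$ and to its derivative, and it yields
$$\lambda(D(x))=\int_{\mathbb R}\kappa(t)\,\lambda(\psi^{(p)}(t))\,dt.\tag{14}$$
Hence $\Theta_s\le K\Gamma$, and Proposition 3.1(i) concludes the proof of (i).

(ii) Note that $\Gamma>0$, since $\kappa$ is piecewise a polynomial of degree exactly $p-1$ on $(0,1)$. Choose $0<L_0<L$ and $0<\Gamma'<\Gamma$ with $c<L_0K\Gamma'$. Approximating the sign of $\kappa$, we find a continuous $\sigma_0$, compactly supported in $\mathbb R\setminus\{0\}$, such that
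$$|\sigma_0|\le1,\qquad\int\kappa(t)|t|^\alpha\sigma_0(t)\,dt>\Gamma'.$$
For small $\theta>0$, the terms of $\sigma(t)=\sum_{n\in\mathbb Z}\sigma_0(\theta^nt)$ have disjoint supports. Thus $|\sigma|\le1$ and $\sigma(\theta t)=\sigma(t)$. As $\theta\to0$, the function $\sigma$ tends pointwise to $\sigma_0$. By dominated convergence, we can fix $\theta$ so that $\int\kappa(t)|t|^\alpha\sigma(t)\,dt>\Gamma'$.

Define $R\in C^p(\mathbb R)$ by $R^{(p)}(x)=K|x|^\alpha\sigma(x)$ and $R^{(l)}(0)=0$ for $l<p$. The data
$$f(x)=x/L_0+R(x),\qquad F=\{0\},\qquad x^*=0$$
satisfy the hypotheses of (i) with constants $K$ and $L$. By (14), $D(\theta^n)>K\Gamma'\theta^{ns}$ for all $n$, so $\Theta_s\ge K\Gamma'>c/L_0$. By Proposition 3.1(ii), the constant $c$ is not attained.

(iii) For $p=2$, the triangle inequality in (7) gives
$$\Gamma\le\frac1{(1+\alpha)(2+\alpha)}+\frac1{1+\alpha}\sum_i|a_i|\,|\tau_i|^{1+\alpha},$$
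which is the bound in (3) divided by $LK$. If the nodes lie in $[0,1]$, the identity $\sum a_i\tau_i=1/2$ provides an index with $a_i>0$ and $\tau_i>0$. Two terms of $\kappa$ then have opposite signs on $(0,\tau_i)$, so the inequality is strict.

To bound $\Gamma_M$ from below, cut $(0,1)$ at the points $\tau_i$ and at the multiples of $1/n$. This gives at most $M+n$ intervals $J$. On each of them $\kappa$ is affine with slope $-1$, so $\int_J|\kappa|\ge|J|^2/4$. Let $w_J$ be the constant value of $(\lfloor nt\rfloor/n)^\alpha$ on $J$. By the Cauchy–Schwarz inequality,
$$\Gamma\ge\frac14\sum_Jw_J|J|^2\ge\frac1{4(M+n)}\Big(\int_0^1(\lfloor nt\rfloor/n)^{\alpha/2}\,dt\Big)^2.$$
Letting first $M$ and then $n$ tend to infinity, we obtain $\liminf M\Gamma_M\ge(2+\alpha)^{-2}$.

For the upper bound, put $t_j=(j/M)^{2/(2+\alpha)}$ and take the 2-exact rule
$$a_j=t_j-t_{j-1},\qquad\tau_j=(t_{j-1}+t_j)/2\qquad(1\le j\le M).$$
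The integral of $|\kappa|$ over $[t_{j-1},t_j]$ is $a_j^2/4$. For $j\ge2$, the mean value theorem gives $a_j\le2t_{j-1}^{-\alpha/2}/((2+\alpha)M)$, and we have $(t_j/t_{j-1})^\alpha\le j/(j-1)$. Therefore
$$\Gamma\le\frac14\sum_{j=1}^Mt_j^\alpha a_j^2\le\frac1{4M^2}+\frac1{(2+\alpha)^2M^2}\sum_{j=2}^M\frac j{j-1}=\frac{1+o(1)}{(2+\alpha)^2M}.\qquad∎$$

**Concluding remarks.**

1. For the trapezoidal rule with $p=2$ and $\alpha=1$, the bound (3) is $5LK/12$, while the best bound is $LK/8$. If $\nabla^{2M}f$ is center-Lipschitz, Theorem 3.3 gives the order $2M+1$ with $M$ Gauss nodes.

2. General center moduli, in the spirit of [1], can be treated in the same way. Suppose that $\|\nabla^pf(x)-\nabla^pf(x^*)\|\le\omega(\|x-x^*\|)$ with $\omega$ finite and nondecreasing, that the rule is $p$-exact, and that $F$ is admissible. For $L'>L$ and small $r=\|x_k-x^*\|$, Lemmas 2.1 and 2.2 and formula (14) give a successor with
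$$\|x_{k+1}-x^*\|\le L'r^p\int_{\mathbb R}|\kappa(t)|\,\omega(|t|r)\,dt.$$

3. Assumption $(\mathcal H0)$ alone does not give an order above two. The scalar map with $f(0)=0$ and $f'(x)=1+x\sin\log|x|$ satisfies $(\mathcal H0)$ at $x^*=0$ but no condition $(\mathcal R_{2,\alpha})$. By Theorem 3.1, neither the trapezoidal rule nor the midpoint rule has an order above two for $f(x)=0$. We keep $(\mathcal H0)$ as a standing assumption and do not claim that it is necessary.

4. The rules in (c) and (d) cannot be replaced by an arbitrary single rule. For $f(x)=x+x^3\log|x|$, the defect of Simpson's rule is a constant multiple of $x^3$. That rule therefore has order three, although $(\mathcal R_{2,1})$ fails. For one given rule, the exact criterion is Proposition 3.1.
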